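# Extensions of Deontic Action Logics: Where Finite Axiomatizability Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Cassano, Castro and Fervari build deontic action logics from two components, an algebra of actions and an algebra of formulas. We determine exactly when these components keep the substitution-closed extensions of the logic under control. Let actions and formulas range over two non-trivial varieties of Heyting algebras. All extensions are finitely axiomatizable in precisely two cases: (a) actions obey a finite-valued Gödel logic and formulas obey a finite-valued logic; (b) actions obey infinite-valued Gödel logic and formulas are classical. In both cases, every consistent extension has the finite model property and is coNP-complete. In every other case we construct continuum many extensions, all of which agree on the formulas that mention neither permission nor prohibition. This lower bound applies to each of the three intuitionistic logics of Areces et al.

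## 1 Introduction

Segerberg's logic DAL [2] treats permission and prohibition as properties of actions. Its models classify outcomes as permitted, forbidden, or neither. Stronger systems arise by adopting further normative principles, as in the work of Trypuz and Kulicki [3] and of Castro and Maibaum [4].

Areces, Cassano, Castro and Fervari [1] organize this family by means of two-sorted algebras, with one sort for actions and one for formulas. Taking each sort to be Boolean or Heyting gives four logics: DAL(Prop), DAL(IPL), DAL(IAL), and DAL(INT). Their framework is modular, in that a new logic can be obtained by changing the conditions on either sort. Normative principles, however, usually involve both sorts.

**Example 1.** The schema $\neg\mathsf F(\alpha)\to\mathsf P(\alpha)$ imposes deontic closure on all actions. The schema $(\mathsf P(\alpha)\wedge\mathsf P(\beta))\to(\alpha\sqcap\beta=\alpha\ \vee\ \alpha\sqcap\beta=\beta)$ says that any two permitted actions are comparable. Each constrains the way in which the two algebras are connected.

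Algebraic completeness survives the addition of any such schemas. By itself, therefore, it does not tell us whether the resulting logics can be finitely described or decided.

**Proposal.** We ask for which components algebraic completeness can be improved, for all extensions at once, to finite axiomatizability and decidability. We allow arbitrary non-trivial varieties $\mathbb V$ and $\mathbb W$ of Heyting algebras for actions and formulas.

**Contributions.** We give a complete answer. The table shows the number of substitution-closed extensions. Here $\mathbb G$ is the variety of Gödel algebras, and $\mathbb G_n$ is generated by the $n$-element chain.

| Actions | $\mathbb W$ Boolean | $\mathbb W$ finitely generated, not Boolean | $\mathbb W$ not finitely generated |
|---|---|---|---|
| $\mathbb V=\mathbb G_n$ | countable | countable | $2^{\aleph_0}$ |
| $\mathbb V=\mathbb G$ | countable | $2^{\aleph_0}$ | $2^{\aleph_0}$ |
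| $\mathbb V\not\subseteq\mathbb G$ | $2^{\aleph_0}$ | $2^{\aleph_0}$ | $2^{\aleph_0}$ |

The lower bounds come from six explicit families of finite algebras. They apply even when both components have only countably many subvarieties, all finitely based. In the countable cases, every consistent extension is finitely axiomatizable and coNP-complete. The case of Gödel actions with classical formulas is the most delicate. We settle it using Kříž's gap theorem for trees [13], and we show that a third truth value for formulas already produces a continuum.

To our knowledge, earlier work on deontic action logics studies individual systems rather than all their extensions. The closest analogues of our positive result concern extensions of S5 and S4.3, and are due to Scroggs [5], Fine [6], and Spaan [7]. Characteristic formulas, and their use to obtain a continuum of logics, are due to Jankov [8]. Deriving finite axiomatizations from well-quasi-orders is also an established method [6, 9].

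Some ingredients of our families have precedents. Dziobiak [10] showed that quasivarieties generated by finite Heyting algebras need not be finitely based. The graphs in Section 4.2 occur in the work of Huczynska and Ruškuc on homomorphic images [11]. Comb-shaped forests, which we use in Section 4.4, play an important part in the study of bi-Gödel algebras [12].

**Structure of the Paper.** Section 2 defines the logics and states the main theorem. Section 3 sets up the algebraic tools. Section 4 proves the lower bound, and Section 5 proves that it holds nowhere else. Section 6 concludes.

## 2 Deontic Action Logics and Their Extensions

**Language.** We use the language of DAL(INT) from [1]. Actions and formulas are built from countably many basic actions $\mathsf a_i$ and proposition symbols $p_i$:

$$\alpha,\beta::=\mathsf a_i\mid\alpha\sqcup\beta\mid\alpha\sqcap\beta\mid\alpha\multimap\beta\mid 0\mid 1,$$

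$$\varphi,\psi::=p_i\mid\alpha=\beta\mid\mathsf P(\alpha)\mid\mathsf F(\alpha)\mid\varphi\vee\psi\mid\varphi\wedge\psi\mid\varphi\to\psi\mid\bot\mid\top .$$

The symbol $\multimap$ is Heyting implication on actions. The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations. A formula is *norm-free* if it contains neither $\mathsf P$ nor $\mathsf F$.

**Axiomatization.** Throughout, $\mathbb V$ and $\mathbb W$ are non-trivial varieties of Heyting algebras. The logic $\mathrm{DAL}(\mathbb V,\mathbb W)$ has modus ponens as its only rule. Its axioms are the identities $\alpha=\beta$ of $\mathbb V$, the substitution instances of propositional formulas valid in $\mathbb W$, and the following:

- **E1.** $\alpha=\alpha$.
- **E2.** $(\alpha=\beta\wedge\varphi)\to\varphi'$, where $\varphi'$ results from $\varphi$ by replacing some occurrences of $\alpha$ with $\beta$.
- **D1.** $\mathsf P(\alpha\sqcup\beta)\leftrightarrow(\mathsf P(\alpha)\wedge\mathsf P(\beta))$.
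- **D2.** $\mathsf F(\alpha\sqcup\beta)\leftrightarrow(\mathsf F(\alpha)\wedge\mathsf F(\beta))$.
- **D3.** $(\mathsf P(\alpha)\wedge\mathsf F(\alpha))\leftrightarrow\alpha=0$.

Write $\mathbb{BA}$ and $\mathbb{HA}$ for the varieties of Boolean and Heyting algebras. Up to presentation, the four logics of [1] are those with $\mathbb V,\mathbb W\in\{\mathbb{BA},\mathbb{HA}\}$. The variety $\mathbb G$ is defined by $(x\to y)\vee(y\to x)=\top$, and $\mathbb G_2=\mathbb{BA}$.

**Definition 1.** An *extension* of $\mathrm{DAL}(\mathbb V,\mathbb W)$ is a set of formulas that contains its axioms and is closed under modus ponens and substitution. Substitutions replace basic actions with actions, and proposition symbols with formulas. We write $L+\Gamma$ for the least extension containing $L\cup\Gamma$. An extension is *consistent* if it omits $\bot$. It is *finitely axiomatizable* if it equals $\mathrm{DAL}(\mathbb{HA},\mathbb{HA})+\Gamma$ for a finite $\Gamma$.

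Extensions thus express general principles. Postulates about particular basic actions, such as some of those in [3], are not counted.

**Definition 2.** The pair $(\mathbb V,\mathbb W)$ is *tame* if one of the following holds:

- **T1.** $\mathbb V=\mathbb G_n$ for some $n\ge2$, and $\mathbb W$ is generated by a finite algebra.
- **T2.** $\mathbb V=\mathbb G$ and $\mathbb W=\mathbb{BA}$.

**Theorem 1.**

*(a) Suppose $(\mathbb V,\mathbb W)$ is not tame. There is a computable sequence of formulas $\chi_2,\chi_3,\dots$ with the following property. For every $S\subseteq\{2,3,\dots\}$, the logic*
$$L_S=\mathrm{DAL}(\mathbb V,\mathbb W)+\{\chi_n:n\in S\}$$
*contains $\chi_n$ iff $n\in S$, and has the same norm-free theorems as $\mathrm{DAL}(\mathbb V,\mathbb W)$.*

*(b) Suppose $(\mathbb V,\mathbb W)$ is tame. Every extension of $\mathrm{DAL}(\mathbb V,\mathbb W)$ is finitely axiomatizable and complete for its finite algebras. Every consistent extension is coNP-complete.*

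There are only countably many recursively enumerable sets of formulas, so the theorem has the following consequence.

**Corollary 2.** *The following are equivalent: (i) $(\mathbb V,\mathbb W)$ is tame; (ii) $\mathrm{DAL}(\mathbb V,\mathbb W)$ has fewer than $2^{\aleph_0}$ extensions; (iii) all its extensions are finitely axiomatizable; (iv) all are recursively enumerable; (v) all are decidable. These conditions hold for* DAL(Prop) *and fail for* DAL(IPL), DAL(IAL), *and* DAL(INT).

## 3 Extensions via Algebra

### 3.1 Basic Definitions and Known Results

For a finite poset $X$, let $\mathrm{Up}(X)$ be its Heyting algebra of upsets. A map $f:Y\to X$ is a *p-morphism* if $f({\uparrow}y)={\uparrow}f(y)$ for all $y$. Every finite Heyting algebra is isomorphic to some $\mathrm{Up}(X)$. The embeddings $\mathrm{Up}(X)\to\mathrm{Up}(Y)$ are exactly the maps $f^{-1}$ for surjective p-morphisms $f:Y\to X$ [14].

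A *forest* is a finite poset in which every ${\uparrow}x$ is a chain. Its *roots* are its maximal points, so children lie below their parents. Its *height* is the largest number of points in a chain. A map between forests is a p-morphism iff it sends roots to roots, and sends each non-root point either to the image of its parent or to a child of that image. We call this the *parent criterion*.

The *fork* $\mathrm{Fk}_n$ consists of a least point below $n$ incomparable points $w_1,\dots,w_n$. The *diamond* $\mathrm{Dm}_n$ is $\mathrm{Fk}_n$ with a greatest point added.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $q_i\le q_j$ with $i<j$. We use these known facts.

- **F1** [14, 15]. The proper non-trivial subvarieties of $\mathbb G$ are the $\mathbb G_n$. The finite members of $\mathbb G$ are the algebras $\mathrm{Up}(X)$ with $X$ a forest. Such an algebra is in $\mathbb G_n$ iff $X$ has height less than $n$. A $k$-generated Gödel algebra is finite, and its forest has height at most $k+1$.
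- **F2** (Jónsson, Baker; see [16]). A finitely generated variety of Heyting algebras is finitely based. Up to isomorphism it has finitely many subdirectly irreducible members, all finite.
- **F3** (Maksimova [17]; see [14]). A variety of Heyting algebras that is not finitely generated contains all finite chains, or all $\mathrm{Up}(\mathrm{Fk}_n)$, or all $\mathrm{Up}(\mathrm{Dm}_n)$.
- **F4** (Higman [18]). Finite products of wqos are wqos. Finite multisets over a wqo form a wqo, where $M\le M'$ if some injection sends each member of $M$ to a member of $M'$ that is at least as large.

### 3.2 Algebras and Characteristic Formulas

**Definition 3.** A *deontic action algebra* is a structure $\mathbf D=\langle\mathbf A,\mathbf H,\mathsf E,\mathsf P,\mathsf F\rangle$, where $\mathbf A$ and $\mathbf H$ are Heyting algebras, $\mathsf E:A^2\to H$, and $\mathsf P,\mathsf F:A\to H$, such that:

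1. $\mathsf P(a\sqcup b)=\mathsf P(a)\wedge\mathsf P(b)$, and likewise for $\mathsf F$;
2. $\mathsf P(a)\wedge\mathsf F(a)=\mathsf E(a,0)$;
3. $\mathsf E(a,b)\wedge\mathsf P(a)\le\mathsf P(b)$, and likewise for $\mathsf F$;
4. $\mathsf E(a,b)=\top$ iff $a=b$;
5. $\mathsf E(a,b)=\mathsf E(b,a)$, $\ \mathsf E(a,b)\wedge\mathsf E(b,c)\le\mathsf E(a,c)$, and $\mathsf E(a,b)\wedge\mathsf E(c,d)\le\mathsf E(a\circ c,b\circ d)$ for $\circ\in\{\sqcup,\sqcap,\multimap\}$.

The operation $\mathsf E$ interprets $=$. A formula is *valid* in $\mathbf D$ if every interpretation gives it the value $\top$, and is *refuted* otherwise. The class of these algebras with $\mathbf A\in\mathbb V$ and $\mathbf H\in\mathbb W$ is $\mathbb D(\mathbb V,\mathbb W)$.

Condition 5 is not listed in [1], but E2 requires it. For instance, take $\mathbf A=\mathbf 2$ and $\mathbf H=\mathbf 2^2$. Let $\mathsf P(1)=\mathsf F(1)=\mathsf E(1,0)$ be an atom, let $\mathsf E(0,1)=\bot$, and let all other values be $\top$. Conditions 1–4 hold, yet the theorem $1=0\to0=1$ fails.

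An *embedding* is a pair of Heyting embeddings commuting with $\mathsf E,\mathsf P,\mathsf F$. A filter $\nabla$ of $\mathbf H$ determines a *quotient* $\mathbf D/\nabla$. Its formula algebra is $\mathbf H/\nabla$, and it identifies actions $a,b$ when $\mathsf E(a,b)\in\nabla$. Conditions 3–5 make this a well-defined deontic action algebra. Subalgebras and quotients preserve validity.

We call $\mathbf D$ *irreducible* if $\mathbf H$ is subdirectly irreducible, that is, if $H\setminus\{\top\}$ has a greatest element. Any filter omitting an element $u$ extends to one that is maximal with this property, and the corresponding quotient is irreducible.

**Proposition 3.** *The formulas valid in a member of $\mathbb D(\mathbb V,\mathbb W)$ form an extension of $\mathrm{DAL}(\mathbb V,\mathbb W)$. Conversely, if $L$ is an extension and $\varphi\notin L$, then some irreducible member of $\mathbb D(\mathbb V,\mathbb W)$ validates $L$ and refutes $\varphi$.*

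*Proof.* For the first claim, only E2 needs comment. By conditions 3–5 and induction on actions and formulas, the value of $\alpha=\beta$ is below that of $\varphi\leftrightarrow\varphi'$.

For the converse, use the Lindenbaum–Tarski construction, as in [1]. Identify $\alpha,\beta$ when $(\alpha=\beta)\in L$, and identify $\psi,\psi'$ when $(\psi\leftrightarrow\psi')\in L$. The axioms make the result a member of $\mathbb D(\mathbb V,\mathbb W)$. It validates $L$, because $L$ is closed under substitution. Now take its quotient by a filter maximal among those omitting $[\varphi]$. ∎

The following is a two-sorted version of Jankov's construction.

**Definition 4.** Let $\mathbf D$ be finite and irreducible, and let $s$ be the greatest element of $H\setminus\{\top\}$. Take a basic action $\mathsf x_a$ for each $a\in A$, and a proposition symbol $p_u$ for each $u\in H$. Let $\delta$ be the conjunction of all the formulas

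$$\mathsf x_0=0,\quad \mathsf x_1=1,\quad \mathsf x_{a\circ b}=\mathsf x_a\circ\mathsf x_b,\quad \neg p_\bot,\quad p_\top,\quad p_{u\bullet v}\leftrightarrow(p_u\bullet p_v),$$

$$p_{\mathsf E(a,b)}\leftrightarrow(\mathsf x_a=\mathsf x_b),\quad p_{\mathsf P(a)}\leftrightarrow\mathsf P(\mathsf x_a),\quad p_{\mathsf F(a)}\leftrightarrow\mathsf F(\mathsf x_a),$$

where $\circ$ and $\bullet$ range over the binary operations of the two sorts. The *characteristic formula* of $\mathbf D$ is $\chi(\mathbf D)=\delta\to p_s$.

**Proposition 4.** *If $\mathbf D$ embeds in a quotient of $\mathbf D'$, then $\mathbf D'$ refutes $\chi(\mathbf D)$. If $\mathbf D'$ refutes $\chi(\mathbf D)$, then $\mathbf D$ embeds in an irreducible quotient of $\mathbf D'$.*

*Proof.* The interpretation $\mathsf x_a\mapsto a$, $p_u\mapsto u$ refutes $\chi(\mathbf D)$ in $\mathbf D$. This gives the first claim.

For the second, suppose $v(\delta)\not\le v(p_s)$ in $\mathbf D'$. Choose a filter $\nabla$ that contains $v(\delta)$ and is maximal among those omitting $v(p_s)$. The maps $g(a)=[v(\mathsf x_a)]$ and $h(u)=[v(p_u)]$ into $\mathbf D'/\nabla$ preserve all operations.

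Since $h(s)\ne\top$, only $\top$ is sent to $\top$, so $h$ is injective. If $g(a)=g(b)$, then $h(\mathsf E(a,b))=\top$, whence $a=b$. ∎

## 4 Logics with Continuum Many Extensions

### 4.1 Independent Families

**Definition 5.** An *independent family* is a computable sequence $(\mathbf D_n)_{n\ge2}$ of finite irreducible algebras such that:

- **I1.** If $\mathbf D_n$ embeds in an irreducible quotient of $\mathbf D_m$, then $m=n$.
- **I2.** Each $\mathbf D_n$ has an action $a$ with $\mathsf P(a)\ne\mathsf E(a,0)$.

**Proposition 5.** *If $\mathbb D(\mathbb V,\mathbb W)$ contains an independent family, then the formulas $\chi_n=\chi(\mathbf D_n)$ satisfy the conclusion of Theorem 1(a).*

*Proof.* By I1 and Proposition 4, $\mathbf D_m$ refutes $\chi_n$ iff $m=n$. So if $n\notin S$, then $\mathbf D_n$ validates $L_S$ and refutes $\chi_n$.

Now let $\varphi$ be a norm-free non-theorem of $\mathrm{DAL}(\mathbb V,\mathbb W)$. Take an algebra in $\mathbb D(\mathbb V,\mathbb W)$ refuting it, and replace both $\mathsf P$ and $\mathsf F$ with $a\mapsto\mathsf E(a,0)$. This map turns joins into meets, by conditions 1 and 2 for the original algebra. Hence the new structure is again in $\mathbb D(\mathbb V,\mathbb W)$, and it still refutes $\varphi$.

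All its quotients satisfy $\mathsf P(a)=\mathsf E(a,0)$. By I2 and Proposition 4, it validates every $\chi_n$. Thus $\varphi\notin L_S$. ∎

All our families come from one construction. We write $\triangle$ for symmetric difference.

**Proposition 6.** *Let $X$ be a finite poset, $\mathbf H$ a Heyting algebra, and $e,p:X\to H$. Suppose that $e$ is order-reversing, and that $e(x)\ne\top$ and $e(x)\le p(x)$ for all $x$. Then*

$$\mathsf E(a,b)=\bigwedge_{x\in a\triangle b}e(x),\qquad\mathsf P(a)=\bigwedge_{x\in a}p(x),\qquad\mathsf F(a)=\mathsf E(a,\emptyset)$$

*define a deontic action algebra $\mathbf D(X,\mathbf H,e,p)$ with action algebra $\mathrm{Up}(X)$.*

*Proof.* Condition 1 is immediate. Condition 2 follows from $e\le p$. Condition 3 follows from $e\le p$ and $b\subseteq a\cup(a\triangle b)$. Condition 4 holds because $e$ avoids $\top$.

For condition 5, symmetry is clear, and $a\triangle c\subseteq(a\triangle b)\cup(b\triangle c)$ gives transitivity. Finally, whether $x\in a\circ c$ depends only on $a\cap{\uparrow}x$ and $c\cap{\uparrow}x$. So for each $x\in(a\circ c)\triangle(b\circ d)$ there is $y\ge x$ in $(a\triangle b)\cup(c\triangle d)$, and $e(y)\le e(x)$. ∎

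We record one observation. Suppose $p$ is order-preserving, and $(f^{-1},\mathrm{id})$ embeds $\mathbf D(X,\mathbf H,e,p)$ in $\mathbf D(Y,\mathbf H,e',p')$. Since $y\in f^{-1}({\uparrow}f(y))$, we have

$$p(f(y))=\mathsf P({\uparrow}f(y))=\mathsf P'(f^{-1}({\uparrow}f(y)))\le p'(y).\tag{1}$$

### 4.2 Actions Beyond Gödel Logic

The next fact is standard. We include its short proof.

**Proposition 7.** *If $\mathbb V\not\subseteq\mathbb G$, then $\mathbb V$ contains $\mathrm{Up}(\mathrm{Fk}_2)$ or $\mathrm{Up}(\mathrm{Dm}_2)$.*

*Proof.* If $\neg a\vee\neg\neg a\ne\top$ in some member of $\mathbb V$, then $\{\bot,\neg a,\neg\neg a,\neg a\vee\neg\neg a,\top\}$ is a subalgebra isomorphic to $\mathrm{Up}(\mathrm{Fk}_2)$.

Otherwise, take a subdirectly irreducible member with elements $u=a\to b$ and $v=b\to a$ such that $u\vee v\ne\top$. We have $u\to v=v$ and $v\to u=u$, so $u$ and $v$ are incomparable. Since $\top$ is join-irreducible and $\neg x\vee\neg\neg x=\top$, every $x\ne\bot$ has $\neg x=\bot$. Therefore $u\wedge v\neq\bot$, and $\{\bot,u\wedge v,u,v,u\vee v,\top\}$ is a subalgebra isomorphic to $\mathrm{Up}(\mathrm{Dm}_2)$. ∎

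**Proposition 8.** *If $\mathbb V\not\subseteq\mathbb G$, then $\mathbb D(\mathbb V,\mathbb{BA})$ contains an independent family.*

*Proof.* Consider the graph on $\{\pm1,\dots,\pm n\}$ in which distinct vertices $i,j$ are adjacent unless $j=-i$. Let $X_n$ consist of its vertices, its edges, and one further point $t$. Put each edge below its two endpoints. If $\mathrm{Up}(\mathrm{Fk}_2)\in\mathbb V$, leave $t$ isolated. Otherwise, make $t$ the greatest point.

Each ${\uparrow}x$ is isomorphic to an upset of $\mathrm{Fk}_2$ in the first case, and of $\mathrm{Dm}_2$ in the second. Since $\mathrm{Up}(X_n)$ embeds in $\prod_x\mathrm{Up}({\uparrow}x)$, Proposition 7 shows that it belongs to $\mathbb V$.

Let $\mathbf D_n=\mathbf D(X_n,\mathbf 2,e,p)$, where $e$ is constantly $\bot$, and $p(x)=\top$ iff $x=t$. The action $\{t\}$ witnesses I2.

The only irreducible quotient of $\mathbf D_m$ is $\mathbf D_m$ itself. An embedding $\mathbf D_n\to\mathbf D_m$ gives a surjective p-morphism $f:X_m\to X_n$. By (1) and surjectivity, $f^{-1}(t)=\{t\}$. We note three consequences.

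1. Vertices go to vertices. Indeed, for a vertex $v$ we have $f(v)\ne t$ and ${\uparrow}f(v)\subseteq\{f(v),t\}$.
2. Every vertex is the image of a vertex. Indeed, if an edge is sent to a vertex, its endpoints are sent to that same vertex.
3. Adjacent vertices have equal or adjacent images, because the image of their edge lies below both images.

So the vertices sent to $i$ and those sent to $-i$ form two non-empty sets with no edge between them. Each vertex is non-adjacent to exactly one other vertex. Hence both sets are singletons, and $m=n$. ∎

### 4.3 Formulas with Infinitely Many Values

Here the actions are Boolean: $X$ is a discrete poset.

**Proposition 9.** *If $\mathbb W$ contains all finite chains, then $\mathbb D(\mathbb{BA},\mathbb W)$ contains an independent family.*

*Proof.* Let $\mathbf H_n$ be the chain $0<1<\dots<n<\top$. Put $\mathbf D_n=\mathbf D(\{0,\dots,n\},\mathbf H_n,e,p)$, where

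$$e(i)=i,\qquad p(i)=\min(i+1,n).$$

The action $\{0\}$ witnesses I2.

In $\mathbf D_m$, a non-empty action $a$ with least member $j$ has $\mathsf E(a,\emptyset)=j$ and $\mathsf P(a)=\min(j+1,m)$. A quotient of $\mathbf H_m$ collapses a final segment to $\top$ and leaves the other elements distinct. Thus, in any quotient of $\mathbf D_m$,

$$\mathsf E(a,0)=j\ne\top\ \text{ and }\ \mathsf P(a)\ne\top\quad\text{imply}\quad\mathsf P(a)=\min(j+1,m).$$

Let $(g,h)$ embed $\mathbf D_n$ in such a quotient. Then $0=h(0)<\dots<h(n)<\top$. Applying the displayed implication to $g(\{i\})$ gives

$$h(\min(i+1,n))=\min(h(i)+1,m).$$

For $i<n$, this forces $h(i+1)=h(i)+1$, so $h(n)=n$. For $i=n$, it gives $n=\min(n+1,m)$. Hence $m=n$. ∎

**Proposition 10.** *If $\mathbb W$ contains all $\mathrm{Up}(\mathrm{Fk}_n)$ or all $\mathrm{Up}(\mathrm{Dm}_n)$, then $\mathbb D(\mathbb{BA},\mathbb W)$ contains an independent family.*

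*Proof.* Let $\mathbf H_n$ be $\mathrm{Up}(\mathrm{Fk}_n)$ or $\mathrm{Up}(\mathrm{Dm}_n)$, accordingly, and write $u_i={\uparrow}w_i$. Put $\mathbf D_n=\mathbf D(\{1,\dots,n\},\mathbf H_n,e,p)$, where $e(i)=u_i$ and $p(i)=\top$. Any non-empty action witnesses I2.

The subdirectly irreducible quotients of $\mathbf H_m$ are the algebras $\mathrm{Up}({\uparrow}x)$. The proper ones have at most three elements, so $\mathbf H_n$ does not embed in them. It remains to consider an embedding $(g,h):\mathbf D_n\to\mathbf D_m$.

The element $h(u_i)=\mathsf E(g(\{i\}),\emptyset)$ is some $u_j$ if $g(\{i\})$ is a singleton, and is $u_1\wedge\dots\wedge u_m$ otherwise. The elements $h(u_i)$ are pairwise incomparable, which excludes the second possibility. So $h(u_i)=u_{\sigma(i)}$ for an injection $\sigma$.

In both algebras, $u_i\to u_j=\bigvee_{k\ne i}u_k$ whenever $i\ne j$. Applying $h$ to $u_1\to u_2$ yields

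$$\bigvee_{2\le i\le n}u_{\sigma(i)}=\bigvee_{k\le m,\ k\ne\sigma(1)}u_k.$$

Counting the points $w_k$ on each side gives $n-1=m-1$. ∎

### 4.4 Gödel Actions and a Third Truth Value

With three truth values, an outcome can fall short of being permitted to two different degrees. We use the distances to these two kinds of outcome to build an alternating pattern that no p-morphism can shorten.

**Proposition 11.** *The class $\mathbb D(\mathbb G,\mathbb G_3)$ contains an independent family.*

*Proof.* Let $\mathbf H=\{\bot<\frac12<\top\}$. The tree $X_n$ has a *spine*

$$s_1>s_2>\dots>s_{2n}>z,$$

on which $p$ has value $\top$. We attach teeth to the spine as follows.

- For odd $i$, the point $s_i$ gets a new leaf child, with $p$-value $\frac12$.
- For even $i$, the point $s_i$ gets a new child with $p$-value $\top$. That child has a single leaf child, with $p$-value $\bot$.

Let $\mathbf D_n=\mathbf D(X_n,\mathbf H,e,p)$, with $e$ constantly $\bot$. The map $p$ is order-preserving, and $\{s_1\}$ witnesses I2.

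Suppose $\mathbf D_n$ embeds in a quotient of $\mathbf D_m$. Counting truth values shows that the quotient is $\mathbf D_m$, and that the embedding is the identity on $\mathbf H$. Let $f:X_m\to X_n$ be the corresponding surjective p-morphism.

For $u\in\{\frac12,\bot\}$, let $d_u(x)$ be the least number of steps down from $x$ to a point with $p$-value at most $u$. Put $d_u(x)=\omega$ if there is no such point. By (1) and the parent criterion,

$$d_u(f(y))\le d_u(y).\tag{2}$$

The only point with $d_{1/2}=\omega$ is $z$. By (2) and surjectivity, $f(z)=z$. Hence $f$ maps the spine ${\uparrow}z$ of $X_m$ onto the spine of $X_n$.

The pair $(d_{1/2}(s_i),d_\bot(s_i))$ equals $(1,3)$ for odd $i$, and $(2,2)$ for even $i$. These pairs are incomparable. By (2), each $s_i$ is therefore sent to some $s_j$ with $j$ of the same parity as $i$. Consecutive points of the spine thus have different images. As $f$ is order-preserving, it is injective on the spine, and $m=n$. ∎

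*Proof of Theorem 1(a).* Both varieties contain $\mathbb{BA}$. By Proposition 5, it suffices to find an independent family.

If $\mathbb V\not\subseteq\mathbb G$, use Proposition 8. If $\mathbb W$ is not finitely generated, use F3 and Propositions 9 and 10.

Otherwise, F1 and the failure of T1 and T2 give $\mathbb V=\mathbb G$ and $\mathbb W\ne\mathbb{BA}$. Then $\mathbb W$ has a subdirectly irreducible member whose second largest element $s$ is not $\bot$. Its subalgebra $\{\bot,s,\top\}$ generates $\mathbb G_3$, so Proposition 11 applies. ∎

## 5 The Tame Logics

Throughout this section, $(\mathbb V,\mathbb W)$ is tame. Let $\mathbb K$ be the class of finite irreducible members of $\mathbb D(\mathbb V,\mathbb W)$. By F2, only finitely many formula algebras occur in $\mathbb K$, up to isomorphism. Our main task is to show that embeddability is a wqo on $\mathbb K$.

### 5.1 From Algebras to Coloured Forests

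**Proposition 12.** *Let $L$ be an extension, and let $\varphi\notin L$ have length $\ell$. Then $\varphi$ is refuted in a member of $\mathbb K$ that validates $L$ and whose forest has height at most $\ell+1$.*

*Proof.* Take the irreducible algebra given by Proposition 3. Its formula algebra is finite by F2. Restrict its action algebra to the subalgebra generated by the values of the basic actions in $\varphi$, and apply F1. ∎

A *coloured forest* over $\mathbf H$ is a forest $X$ with a map $c=(c_E,c_P,c_F):X\to H^3$. It determines a structure $\mathbf D(X)$ on $\mathrm{Up}(X)$ and $\mathbf H$, not necessarily satisfying Definition 3, by

$$\mathsf E(a,b)=\bigwedge_{x\in a\triangle b}c_E(x),\qquad\mathsf P(a)=\bigwedge_{x\in a}c_P(x),\qquad\mathsf F(a)=\bigwedge_{x\in a}c_F(x).\tag{3}$$

**Proposition 13.** *A member of $\mathbb K$ with action algebra $\mathrm{Up}(X)$ equals $\mathbf D(X)$ for the colouring*
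$$c(x)=\big(\mathsf E(X\setminus{\downarrow}x,\,X),\ \mathsf P({\uparrow}x),\ \mathsf F({\uparrow}x)\big).$$

*Proof.* Conditions 2 and 4 give $\mathsf P(0)=\mathsf F(0)=\top$. The equations for $\mathsf P$ and $\mathsf F$ then follow from condition 1.

Put $T(a)=\mathsf E(a,1)$. Conditions 4 and 5 give $T(a)\le T(a\sqcup b)$ and $T(a)\wedge T(b)\le T(a\sqcap b)$. So $T$ preserves finite meets.

Let $q=(a\multimap b)\sqcap(b\multimap a)$. Condition 5 gives $\mathsf E(a,b)\le T(q)$. Since $a\sqcap q=b\sqcap q$, it also gives
$$T(q)\le\mathsf E(a\sqcap q,a)\wedge\mathsf E(b\sqcap q,b)\le\mathsf E(a,b).$$
Finally, $q=\bigcap_{x\in a\triangle b}(X\setminus{\downarrow}x)$. Applying $T$ gives the equation for $\mathsf E$. ∎

**Definition 6.** A p-morphism $f:Y\to X$ of coloured forests over $\mathbf H$ is *admissible* if $c(f(y))\le c(y)$ componentwise for all $y$. It is a *reduction* if, in addition, every point of $X$ has a preimage of the same colour. We write $X\preceq Y$ if there is a reduction $Y\to X$.

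**Proposition 14.** *If $X\preceq Y$, then $\mathbf D(X)$ embeds in $\mathbf D(Y)$.*

*Proof.* A reduction $f$ is surjective and satisfies $c(x)=\bigwedge_{f(y)=x}c(y)$. Also, $f^{-1}$ commutes with $\triangle$. So $(f^{-1},\mathrm{id})$ preserves the operations in (3). ∎

### 5.2 Finite-Valued Actions and Formulas

Define the *type* of a point recursively, as its colour together with the set of types of its children. For finite $\mathbf H$ and bounded height, there are finitely many types.

**Proposition 15.** *For finite $\mathbf H$ and fixed $k$, the relation $\preceq$ is a wqo on the coloured forests over $\mathbf H$ of height at most $k$.*

*Proof.* Call a map *strict* if it preserves colours, roots, and the parent–child relation. Surjective strict maps are reductions. By induction on height, if two trees have roots of the same type, then each maps strictly into the other.

We prove by induction on $k$ that "being the image under a strict map" is a wqo. For $k=0$ there is only the empty forest. A tree of height at most $k+1$ is given by a colour and a forest of height at most $k$. So such trees form a wqo.

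Now take an infinite sequence of forests of height at most $k+1$. Passing to a subsequence, assume they all have the same set of root types. By F4, there are an earlier term $X$ and a later term $Y$ such that the trees of $X$ are strict images of distinct trees of $Y$. Map each remaining tree of $Y$ strictly into a tree of $X$ with the same root type. Together, these maps form a strict surjection $Y\to X$. ∎

### 5.3 Gödel Actions and Classical Formulas

In case T2 the height is unbounded, but $\mathbf H=\mathbf 2$. By conditions 1, 2 and 4, the colouring of Proposition 13 has a simple form. The component $c_E$ is constantly $\bot$. The *permitted* points, where $c_P=\top$, and the *forbidden* points, where $c_F=\top$, form disjoint upsets. We call the remaining points *neutral*.

Split such a forest into $X^-$, the union of the trees with a forbidden root, and the rest, $X^+$. Then $X^+$ has no forbidden points and $X^-$ has no permitted points. By symmetry, it suffices to study *positive* forests, those without forbidden points. A p-morphism between positive forests is admissible iff it sends neutral points to neutral points.

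Let $d(x)$ be the least number of steps down from $x$ to a neutral point, or $\omega$ if there is none. In Proposition 11, two such distances could be incomparable. Here a single distance suffices to extend maps.

**Proposition 16.** *Let $X,Y$ be positive forests, $U$ an upset of $Y$, and $f:U\to X$ a p-morphism. Suppose that:*

1. *$d_X(f(y))\le d_Y(y)$ for all $y\in U$;*
2. *for each root $r$ of $Y$, some root $x$ of $X$ has $d_X(x)\le d_Y(r)$.*

*Then $f$ extends to an admissible p-morphism $Y\to X$.*

*Proof.* Using assumption 2, first extend $f$ to the roots outside $U$. We may thus assume that $U$ contains all roots.

For each $y\in U$, choose a sequence $x^y_0,x^y_1,\dots$ in $X$ starting at $f(y)$. If $d_X(f(y))$ is finite, the sequence follows a shortest path down to a neutral point and then stays there. Otherwise, it is constant.

Given $z\in Y$, let $y$ be the least point of $U\cap{\uparrow}z$, and suppose $z$ is $j$ steps below $y$. Put $f(z)=x^y_j$. This extends $f$, and it is a p-morphism by the parent criterion. If $z$ is neutral, then $j\ge d_Y(y)\ge d_X(f(y))$, so $f(z)$ is neutral. ∎

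To meet assumption 1, we need to control $d$ along whole paths. The gap condition does this. We write $x^+$ for the parent of $x$, and $\vee$ for the nearest common ancestor.

**Theorem 17 (Kříž [13]).** *Let $T_0,T_1,\dots$ be finite rooted trees whose edges are labelled by ordinals. There are $i<j$ and an injective $\vee$-preserving map $\iota:T_i\to T_j$ with the following property. For each edge $(x,x^+)$ of $T_i$, every edge on the path from $\iota(x)$ to $\iota(x^+)$ has a label at least that of $(x,x^+)$.*

**Proposition 18.** *The relation $\preceq$ is a wqo on positive forests.*

*Proof.* Take an infinite sequence of positive forests. If two terms are empty, we are done. Otherwise, pass to a subsequence of non-empty forests along which the minimum of $d$ over the roots is non-decreasing.

Encode each forest $X$ as an edge-labelled tree $X^*$:

- Add a new root $*$ above the roots of $X$.
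- For each $x\in X$, label the edge $(x,x^+)$ with $d(x)$.
- Give each $x\in X$ a new leaf child. Label its edge $\omega+1$ if $x$ is neutral, and $0$ otherwise.
- Give $*$ a new leaf child, and label its edge $\omega+2$.

Theorem 17 gives an earlier term $X$, a later term $Y$, and a map $\iota:X^*\to Y^*$. This map is an order embedding. The label $\omega+2$ forces $\iota(*)=*$. Each $x\in X$ has a child in $X^*$, so $\iota(x)$ is not a leaf, and therefore $\iota(x)\in Y$.

The map $\iota$ preserves colours on $X$. If $x$ is neutral, the label $\omega+1$ forces $\iota(x)$ to be neutral. If $x$ is permitted, then $d(\iota(x))\ge d(x)\ge1$, so $\iota(x)$ is permitted.

For $x\in X$, put
$$I_x=\{y\in Y:\iota(x)\le y<\iota(x^+)\}.$$
These sets are pairwise disjoint. Indeed, if $y\in I_x\cap I_{x'}$, then $\iota(x\vee x')\le y<\iota(x^+)$. So $x\le x\vee x'<x^+$, which gives $x'\le x$. By symmetry, $x=x'$.

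Let $U=\bigcup_xI_x$, and let $f$ have the value $x$ on $I_x$. The parent of a point of $I_x$ either lies in $I_x$ or equals $\iota(x^+)$. In the latter case it lies in $I_{x^+}$, unless it is $*$, and then $x$ is a root of $X$. Hence $U$ is an upset of $Y$, and $f:U\to X$ is a p-morphism.

The gap condition gives $d(f(y))\le d(y)$ on $U$. Our choice of subsequence gives assumption 2 of Proposition 16. So $f$ extends to an admissible p-morphism $Y\to X$. Each $x$ has the preimage $\iota(x)$ of the same colour, so the extension is a reduction. ∎

**Corollary 19.** *Embeddability is a wqo on $\mathbb K$.*

*Proof.* As only finitely many formula algebras occur, we may fix $\mathbf H$. By Propositions 13 and 14, it suffices to show that $\preceq$ is a wqo on the corresponding forests. In case T1, use F1 and Proposition 15. In case T2, apply Proposition 18 to the parts $X^+$ and $X^-$, and use F4. ∎

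### 5.4 Finite Axiomatizations and Complexity

**Proposition 20.** *Let $L$ be an extension, and let $\varphi\notin L$ have length $\ell$. Then $\varphi$ is refuted in some $\mathbf D(U)\in\mathbb K$ that validates $L$ and has $|U|=O(\ell^3)$. The constant depends only on $(\mathbb V,\mathbb W)$.*

*Proof.* By Propositions 12 and 13, an interpretation $v$ refutes $\varphi$ in some $\mathbf D(X)\in\mathbb K$ that validates $L$, with $X$ of height at most $\ell+1$.

By (3), the value of each subformula $\alpha=\beta$, $\mathsf P(\alpha)$, or $\mathsf F(\alpha)$ of $\varphi$ is the meet of one colour component over a set of points. From that set, select one witness for each value the component takes. In total this gives at most $|H|\ell$ witnesses.

We enlarge the witnesses to an upset $U$ admitting a reduction $X\to U$, where $U$ has the inherited colouring.

*Case T1.* Add one root of each root type, and close upwards. Then, working downwards, give each retained point a retained child of each type that occurs among its children in $X$. The height and the number of types are bounded, so $|U|=O(\ell)$. Define $X\to U$ from the roots down, fixing $U$. Send any other root to a retained root of the same type. Send any other point to a retained child, of the same type, of its parent's image. This map is a strict surjection.

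*Case T2.* Treat $X^+$ and $X^-$ separately, omitting an empty part. Add a root with least $d$, and close upwards. For each $x$ with $0<d(x)<\omega$, fix a child with $d$-value $d(x)-1$, and close under passing to these children. Each closure multiplies the size by at most $\ell+1$, so $|U|=O(\ell^3)$. The distance $d$ is the same in $U$ as in $X$. By Proposition 16, the identity on $U$ extends to a reduction $X\to U$.

In either case, Proposition 14 shows that $\mathbf D(U)$ belongs to $\mathbb K$ and validates $L$. Interpret each basic action $\mathsf a$ as $v(\mathsf a)\cap U$, and keep the values of the proposition symbols. Restriction to an upset is a Heyting homomorphism, so each action $\alpha$ now has the value $v(\alpha)\cap U$. Since $U$ contains the witnesses, all atomic subformulas of $\varphi$ keep their values. Hence $\varphi$ is still refuted. ∎

*Proof of Theorem 1(b).* Let $L$ be an extension. Proposition 12 gives completeness for its finite algebras.

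*Finite axiomatizability.* Consider the members of $\mathbb K$ that do not validate $L$. By Corollary 19, there are finitely many of them, $\mathbf D_1,\dots,\mathbf D_k$, such that each of the others contains a copy of one. Put
$$L'=\mathrm{DAL}(\mathbb V,\mathbb W)+\{\chi(\mathbf D_1),\dots,\chi(\mathbf D_k)\}.$$

If $\mathbf D\in\mathbb K$ does not validate $L$, it contains some $\mathbf D_i$, and so refutes $\chi(\mathbf D_i)$. Conversely, if $\mathbf D$ refutes $\chi(\mathbf D_i)$, then $\mathbf D_i$ embeds in a quotient of $\mathbf D$, and so $\mathbf D$ does not validate $L$. Thus $L$ and $L'$ have the same algebras in $\mathbb K$. By Proposition 12, $L=L'$.

The varieties $\mathbb V$ and $\mathbb W$ are finitely based, by F2 and the definition of $\mathbb G$. Hence $L=\mathrm{DAL}(\mathbb{HA},\mathbb{HA})+\Gamma$ for a finite $\Gamma$.

*Upper bound.* To certify that $\varphi\notin L$, guess one of the finitely many algebras $\mathbf H$, a coloured forest $U$ of the size given by Proposition 20, and an interpretation of the symbols in $\varphi$. Evaluating $\varphi$ by (3) takes polynomial time.

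It remains to check that $\mathbf D(U)$ satisfies Definition 3 and validates $\Gamma$. For fixed $\mathbf H$ and $\Gamma$, this is expressed by a fixed monadic second-order sentence about $U$. Indeed, actions range over upsets, and the Heyting operations on upsets are first-order definable. The values in (3) depend only on which colours occur in a definable set, and proposition symbols range over the fixed finite set $H$. A fixed monadic second-order sentence can be checked in polynomial time on coloured forests [19]. So $L$ is in coNP.

*Lower bound.* Let $L$ be consistent, and let $\psi$ be purely propositional. If $\psi$ is classically unsatisfiable, then $\neg\psi\in L$ by Glivenko's theorem [14]. If $\psi$ is satisfiable, an assignment into $\{\bot,\top\}$ refutes $\neg\psi$ in any irreducible algebra validating $L$. Such an algebra exists by Proposition 3. So $L$ is coNP-hard. ∎

## 6 Final Remarks

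We have located the boundary at which, over varieties of Heyting algebras, the extensions of a deontic action logic cease to be all finitely axiomatizable. The two sorts play different roles at this boundary. Actions must satisfy the linearity law, but may have infinitely many values when formulas are classical. Formulas may branch, but must be finite-valued. For example, $\mathrm{DAL}(\mathbb G,\mathbb{BA})$ has countably many extensions, whereas $\mathrm{DAL}(\mathbb{BA},\mathbb G)$ has continuum many.

Our undecidable extensions use infinitely many axioms. We have not determined how hard a finitely axiomatized extension can be when the pair is not tame. It would also be interesting to know whether Proposition 18 has a proof that avoids the gap theorem.

## References

1. C. Areces, V. Cassano, P. Castro, R. Fervari. Deontic action logics: a modular algebraic perspective. arXiv:2502.13756, 2025.
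2. K. Segerberg. A deontic logic of action. *Studia Logica* 41, 1982.
3. R. Trypuz, P. Kulicki. On deontic action logics based on Boolean algebra. *Journal of Logic and Computation* 25, 2015.
4. P. Castro, T. Maibaum. Deontic action logic, atomic Boolean algebras and fault-tolerance. *Journal of Applied Logic* 7, 2009.
5. S. J. Scroggs. Extensions of the Lewis system S5. *Journal of Symbolic Logic* 16, 1951.
6. K. Fine. The logics containing S4.3. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 17, 1971.
7. E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
8. V. A. Jankov. The construction of a sequence of strongly independent superintuitionistic propositional calculi. *Soviet Mathematics Doklady* 9, 1968.
9. A. Citkin. Hereditarily structurally complete superintuitionistic logics and primitive varieties of Heyting algebras. arXiv:2512.05633, 2025.
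10. W. Dziobiak. Concerning axiomatizability of the quasivariety generated by a finite Heyting or topological Boolean algebra. *Studia Logica* 41, 1982.
11. S. Huczynska, N. Ruškuc. On well quasi-order of graph classes under homomorphic image orderings. arXiv:1611.01200, 2016.
12. N. Bezhanishvili, M. Martins, T. Moraschini. Bi-intermediate logics of trees and co-trees. *Annals of Pure and Applied Logic* 175, 2024.
13. I. Kříž. Well-quasiordering finite trees with gap-condition. Proof of Harvey Friedman's conjecture. *Annals of Mathematics* 130, 1989.
14. A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
15. J. M. Dunn, R. K. Meyer. Algebraic completeness results for Dummett's LC and its extensions. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 17, 1971.
16. S. Burris, H. P. Sankappanavar. *A Course in Universal Algebra*. Springer, 1981.
17. L. L. Maksimova. Pretabular superintuitionist logic. *Algebra and Logic* 11, 1972.
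18. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
19. B. Courcelle. The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Information and Computation* 85, 1990.
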